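# On the uniqueness of the $k$-means loss and its consequences for missing data

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $k$-POD clustering, which drops the missing entries from the $k$-means loss, is known to be inconsistent for data missing completely at random. We ask whether another way of scoring the incomplete rows would be consistent, and we determine all consistent scores. The main result concerns the $k$-means clustering itself, with at least two clusters and two variables. Suppose that a loss is continuous in the centers and that the $k$-means solution locally minimizes its expectation throughout some Wasserstein-open set of distributions. Then, near these solutions, the loss is a multiple of the $k$-means loss plus a function of the observation alone. Consequently, when the missing rates are unknown, the only consistent fixed scoring is the complete-case analysis. Moreover, every regular extension of $k$-means by a partial dissimilarity or a fixed imputation rule is inconsistent on an open dense set of distributions.

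*Keywords:* Missing data, $k$-means clustering, Fisher consistency, elicitation.

## 1 Introduction

The $k$-means clustering chooses centers $\mathrm M=(\mu_1,\dots,\mu_k)^T\in\mathbb R^{k\times p}$ by minimizing the sample average of
$$
\rho(x,\mathrm M)=\min_{1\le l\le k}\|x-\mu_l\|^2 .
$$
Under mild conditions, the estimated centers converge to the minimizer of the expected loss (Pollard, 1981). When a row has missing entries, $\rho$ cannot be evaluated. The complete-case analysis discards such rows. To keep them, many methods score a row by its observed entries (Wagstaff, 2004; Lithio and Maitra, 2018). In particular, the $k$-POD clustering of Chi, Chi and Baraniuk (2016) gives a row with response pattern $r\in\{0,1\}^p$ the score
$$
\rho_r(x,\mathrm M)=\min_{1\le l\le k}\sum_{j=1}^p r_j(x_j-\mu_{lj})^2 .
$$

Terada and Guan (2024) show that, for data missing completely at random (MCAR), the expected $k$-POD loss is a mixture of $k$-means losses over subsets of the variables. Its minimizer therefore need not be the $k$-means solution. Guan (2026) gives convergence rates and asymptotic normality for this estimator, and shows that it recovers the $k$-means centers when the clusters are bounded and well separated in every coordinate.

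These results concern one particular score, and it is natural to hope that a better score would remove the bias. As an illustration, let the population be uniform on the four points $(\pm a,\pm1)$ with $a>1$. The $2$-means centers are $(\pm a,0)$. Tilt them to $(a,t)$ and $(-a,-t)$, where $|t|\le1$. A complete row then has expected score $1+t^2$, while a row showing only the second variable has score $(1-|t|)^2$. Thus any positive weight on the latter rows favors a tilt. We could score those rows by the average over the two centers instead of the minimum. This removes the tilt, but it pulls together centers that really differ in the second variable. Is there a compromise that works in general?

In this paper, we will show that there is none. The reason is a property of the $k$-means clustering with complete data: up to scale and a function of the observation, $\rho$ is the only loss that targets the $k$-means centers. This remains true if consistency is required only near one distribution, and only in the sense of a local minimum. We then classify all consistent scores for missing data. We also show that, for losses that behave like distances, asking only for the correct cluster labels gives no additional freedom.

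The description of all losses with a given minimizer belongs to the theory of elicitation. For $k=1$ the target is the mean, and every Bregman divergence is consistent (Savage, 1971; Banerjee, Guo and Wang, 2005). Our result says that this infinite-dimensional family collapses as soon as $k\ge2$. The closest uniqueness theorem known to us is that of Brehmer and Gneiting (2021) for the modal interval on the line. Our proof starts from Savage's idea of differentiating the optimal risk. It then uses a version, for losses without derivatives, of the separability argument of Osband (1985) and Fissler and Ziegel (2016). The step specific to clustering compares the two sides of a cluster boundary. The consistent scores that remain when the missing mechanism is known have the augmented inverse probability weighted form of Robins, Rotnitzky and Zhao (1994). Their consistency is classical; the new point is that there are no others.

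## 2 Uniqueness of the $k$-means loss

Throughout, $k\ge2$ and $p\ge2$. Let $\mathcal P$ be the set of distributions on $\mathbb R^p$ with a finite second moment and at least $k$ support points. We give $\mathcal P$ the topology of the $2$-Wasserstein distance. A *solution* of $P\in\mathcal P$ is a minimizer of $\int\rho(x,\mathrm M)\,dP(x)$. The open cells of $\mathrm M$ are
$$
V_l(\mathrm M)=\{x:\|x-\mu_l\|<\|x-\mu_m\|\text{ for all }m\ne l\}.
$$
We use two standard facts (Pollard, 1982; Graf and Luschgy, 2000, Section 4).

- **(F1)** Every $P\in\mathcal P$ has a solution. The open cells of any solution have positive probabilities that sum to one, and each center is the conditional mean of its cell.
- **(F2)** If $P_n\to P$ in $\mathcal P$, then any sequence of solutions of $P_n$ is bounded, and its limit points are solutions of $P$.

Let $X_1,\dots,X_n$ be an independent sample from $P$. Let the response patterns $R_1,\dots,R_n$ be independent of the sample and of each other, with $\Pr(R_i=r)=\pi_r$. We call $\pi$ the *mechanism*, and write $\mathbf 1=(1,\dots,1)^T$ for the complete pattern.

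A *loss* is a real function $\ell(x,\mathrm M)$ that is continuous in $\mathrm M$ for each $x$ and invariant under relabelling of the centers. A *method* is a family of losses $(\ell_r)_{r\in\{0,1\}^p}$ in which $\ell_r$ depends on $x$ only through the entrywise product $r\circ x$. Its empirical and expected losses are
$$
\widehat L_n(\mathrm M)=\frac1n\sum_{i=1}^n\ell_{R_i}(X_i,\mathrm M),
\qquad
L_P(\mathrm M)=\int\ell^\pi(x,\mathrm M)\,dP(x),
\qquad
\ell^\pi=\sum_r\pi_r\ell_r .
$$
For $\ell_r=\rho_r$, this is the decomposition of Terada and Guan (2024). We call a method *regular* if each $\ell_r$ is jointly continuous and $|\ell_r(x,\mathrm M)|/(1+\|x\|^2)$ is bounded when $\mathrm M$ ranges over a compact set.

We first record that a failure of the expected loss is stable and is inherited by the estimator.

**Proposition 2.1.** *Fix a regular method and a mechanism. Let $\mathcal B$ be the set of $P\in\mathcal P$ such that no solution of $P$ minimizes $L_P$. Then $\mathcal B$ is open. For each $P\in\mathcal B$, there is $\delta>0$ such that, almost surely for all large $n$, every minimizer of $\widehat L_n$ is at distance greater than $\delta$ from every solution of $P$.*

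*Proof.* Suppose that $P_n\to P$ and that a solution $\mathrm M_n$ of $P_n$ minimizes $L_{P_n}$. By (F2), a subsequence of $\mathrm M_n$ converges to a solution $\mathrm M$ of $P$. Regularity and the uniform integrability of $\|x\|^2$ give $L_{P_n}(\mathrm M_n)\to L_P(\mathrm M)$ along this subsequence. They also give $L_{P_n}(\mathrm N)\to L_P(\mathrm N)$ for every $\mathrm N$. Hence $\mathrm M$ minimizes $L_P$, and the complement of $\mathcal B$ is closed.

Now let $P\in\mathcal B$. Its set of solutions is compact by (F2), and $L_P$ is continuous. Thus there are a closed $\delta$-neighborhood $K$ of this set and a matrix $\mathrm N$ with $L_P(\mathrm N)<\min_K L_P$. The uniform strong law for a continuously parametrized compact class with an integrable envelope (van der Vaart, 1998, Example 19.8) gives $\widehat L_n(\mathrm N)<\min_K\widehat L_n$ for all large $n$, almost surely. $\square$

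Let $\mathcal P_0$ be the set of finitely supported $P\in\mathcal P$ whose solution is unique up to relabelling. For an open set $\mathcal U\subset\mathcal P$, we say that a loss $\ell$ is *Fisher consistent on $\mathcal U$* if the solution of every $P\in\mathcal U\cap\mathcal P_0$ is a local minimizer of $\int\ell(x,\mathrm M)\,dP(x)$. The minimum need not be global or strict. A method is Fisher consistent under $\pi$ if $\ell^\pi$ is Fisher consistent.

The following theorem shows that this weak requirement already determines the loss.

**Theorem 2.2.** *Let $\mathcal U\subset\mathcal P$ be open. A loss $\ell$ is Fisher consistent on $\mathcal U$ if and only if every solution $\mathrm M^*$ of every $P\in\mathcal U$ has a neighborhood on which*
$$
\ell(x,\mathrm M)=\kappa\,\rho(x,\mathrm M)+h(x)\quad\text{for all }x\in\mathbb R^p, \tag{1}
$$
*for some constant $\kappa\ge0$ and some function $h$. If $\mathcal U=\mathcal P$, then one pair $(\kappa,h)$ works for all $\mathrm M$.*

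No differentiability is assumed, and the dependence of $\ell$ on $x$ is arbitrary. Applying the theorem to $\ell^\pi$, we obtain the classification for missing data.

**Theorem 2.3.** *Let $\mathcal U\subset\mathcal P$ be open, and let $\mathrm M^*$ be a solution of some $P\in\mathcal U$. The following conclusions hold for all $x$ and all $\mathrm M$ in a neighborhood of $\mathrm M^*$. If $\mathcal U=\mathcal P$, they hold for all $\mathrm M$.*

*(a) If a method is Fisher consistent on $\mathcal U$ under $\pi$, then*
$$
\pi_{\mathbf 1}\ell_{\mathbf 1}=\kappa\rho-\sum_{r\ne\mathbf 1}\pi_r\ell_r+h \tag{2}
$$
*for some $\kappa\ge0$ and $h=h(x)$. If $\pi_{\mathbf 1}=0$, then $\kappa=0$, so the expected loss is constant.*

*(b) If, in addition, $\ell_{\mathbf 1}=\rho$, then $\sum_{r\ne\mathbf 1}\pi_r\ell_r(x,\mathrm M)$ does not depend on $\mathrm M$.*

*(c) Suppose that a method is Fisher consistent on $\mathcal U$ under every member of a family of mechanisms that spans $\mathbb R^{2^p}$. Then $\ell_r(x,\mathrm M)$ does not depend on $\mathrm M$ for any $r\ne\mathbf 1$, and $\ell_{\mathbf 1}$ has the form (1).*

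The spanning condition in (c) is mild. Suppose that the variables are observed independently with probabilities $q_j$, and let each $q_j$ take either of two distinct values. The resulting $2^p$ vectors $\bigotimes_j(1-q_j,q_j)$ form a basis. Thus a method that must work whenever each variable has a missing rate of either 1% or 2% is the complete-case analysis, unless its loss is constant in $\mathrm M$.

For the usual kinds of methods, a single mechanism is enough to force inconsistency.

**Corollary 2.4.** *Fix a regular method and a mechanism $\pi$. Unless $\ell^\pi$ has the form (1) on some nonempty open set of matrices, the set $\mathcal B$ of Proposition 2.1 is open and dense in $\mathcal P$.*

*In particular, $\mathcal B$ is open and dense if $\ell_{\mathbf 1}=\rho$, some pattern other than $0$ and $\mathbf 1$ has positive probability, and the incomplete rows are scored in one of the following two ways.*

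*(i) Partial dissimilarity: $\ell_r(x,\mathrm M)=\min_l D_r(x,\mu_l)$, where $D_r\ge0$ and $D_r(x,\mu)=0$ if and only if $r\circ x=r\circ\mu$.*

*(ii) Fixed imputation: $\ell_r(x,\mathrm M)=\rho(f_r(r\circ x),\mathrm M)$ for given maps $f_r:\mathbb R^p\to\mathbb R^p$.*

Here $D_r$ and $f_r$ may depend on $\pi$. Thus (i) includes every positive reweighting of the patterns in the $k$-POD loss. Finite Gaussian mixtures, with no bound on the number of components, are dense in $\mathcal P$. Each of these methods is therefore inconsistent for Gaussian mixtures arbitrarily close to any given population.

In practice, we might accept biased centers as long as the clusters are correct. The last result shows that this relaxation does not help.

**Theorem 2.5.** *Let $\ell$ be a loss with $\ell\ge a\rho$ for some $a>0$ and $\ell(\mu_l,\mathrm M)=0$ for all $\mathrm M$ and $l$. Let $\mathcal U\subset\mathcal P$ be open. Suppose that, for every $P\in\mathcal U\cap\mathcal P_0$ with solution $\mathrm M$, the expected loss has a global minimizer $\mathrm N=(\nu_1,\dots,\nu_k)^T$ with distinct rows such that, for each $l$, $\nu_l$ is a nearest center of every support point of $P$ in $V_l(\mathrm M)$. Then $\mathrm N=\mathrm M$. In particular, $\ell$ is Fisher consistent on $\mathcal U$.*

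For the methods in Corollary 2.4(i) with $\pi_{\mathbf 1}>0$, the loss $\ell^\pi$ satisfies the first two conditions with $a=\pi_{\mathbf 1}$. Hence, for a dense set of populations, no minimizer of their expected loss reproduces the $k$-means clusters.

## 3 Examples

In this section, we first describe all repairs of the $k$-POD clustering that retain its scores for the incomplete rows. By (2), the complete rows must then pay back these scores. Take $p=2$ with independent observation probabilities $(q_1,q_2)=(1/3,2/3)$, the values used in the first example of Terada and Guan (2024). Then $(\pi_{11},\pi_{10},\pi_{01})=(2/9,1/9,4/9)$. Up to a function of $x$, the only choices that are Fisher consistent on $\mathcal P$ are
$$
\ell_{11}=c\,\rho-\tfrac12\rho_{10}-2\rho_{01},\qquad c\ge0 .
$$
For $c>0$, the expected loss is a positive multiple of the expected $k$-means loss. The negative terms are forced, and their coefficients depend on the mechanism.

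We next illustrate the roles of the assumptions.

1. *Number of clusters.* For $k=1$, the $k$-POD estimator is the vector of available-case means. It uses the incomplete rows and is consistent whenever each variable is observed with positive probability. Thus Theorems 2.2 and 2.3 require $k\ge2$.

2. *Continuity.* Fix unequal positive numbers $c_j$. Score $x$ by $\sum_jc_j(x_j-\mu_{lj})^2$, where $\mu_l$ is the nearest center in the Euclidean distance, averaging over ties. By (F1), the solution of every $P\in\mathcal P_0$ is a local minimizer of the expected score. This score is not of the form (1), and it jumps at the cluster boundaries.

3. *Openness.* The consistency theorem of Guan (2026) requires each cluster to lie in a small ball. An arbitrarily small contamination destroys this condition, so that theorem is compatible with Corollary 2.4.

4. *Normalization in Theorem 2.5.* For $k=2$, let $\tau(\mathrm M)$ double the distance between the centers while keeping their midpoint. The loss $\rho(x,\tau(\mathrm M))$ gives the correct clusters with incorrect centers. It does not vanish at the centers.

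## 4 Conclusions

In this paper, we have characterized the losses that are Fisher consistent for the $k$-means centers. Up to scale and a function of the observation, the $k$-means loss is the only one, even in a neighborhood of a single population. The inconsistency of the $k$-POD clustering therefore cannot be removed by a better partial distance. A consistent method can use the incomplete rows only if their scores are cancelled in expectation, and no fixed scores achieve this for all missing rates.

Our results concern scores that do not depend on the population. They do not cover procedures that first fit a model to the data, such as imputation from estimated moments, and they do not measure the size of the bias. In particular, a slightly biased method may still be preferable when complete cases are scarce.

## Appendix A. Proof of Theorem 2.2

We write $B(z,\varepsilon)$ for an open ball, $\nu_l$ for the rows of a matrix $\mathrm N$, and $\varphi_\nu(x)=\|x-\nu\|^2$. We will use the following elementary fact several times.

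**(F3)** Suppose that the centers are distinct and that $\mu_m$ is a nearest other center to $\mu_l$. Then their midpoint is strictly closer to $\mu_l$ and $\mu_m$ than to any remaining center.

Indeed, apart from $\mu_m$ itself, the closed ball with diameter $[\mu_l,\mu_m]$ lies in $B(\mu_l,\|\mu_l-\mu_m\|)$.

The following two lemmas are proved in Appendix B.

**Lemma A.1.** *If $\mathrm M^*$ is a solution of $P\in\mathcal P$, then every neighborhood of $P$ contains a member of $\mathcal P_0$ whose solution is $\mathrm M^*$.*

**Lemma A.2.** *Let $\ell$ be Fisher consistent on $\mathcal U$, and let $\mathrm M^*$ be a solution of some $P\in\mathcal U$. Then $\mathrm M^*$ has a neighborhood $U$ with the following property. For every $\mathrm N\in U$, every $l$ and every finite set $A\subset V_l(\mathrm N)$, there is a neighborhood of $\mathrm N$ on which*

*(a) $\ell(x,\cdot)$ depends only on the $l$th center, for each $x\in A$;*

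*(b) $\sum_{x\in A}c_x\ell(x,\cdot)$ is constant whenever $\sum_xc_x=0$ and $\sum_xc_xx=0$.*

*Proof of Theorem 2.2.* The sufficiency of (1) is clear. For necessity, write $\mathrm M^*=(\mu_1,\dots,\mu_k)^T$ and take $U$ from Lemma A.2.

**Step 1: the loss within a cell.** For each $l$, fix affinely independent points $y_{l0},\dots,y_{lp}\in V_l(\mathrm M^*)$. Shrink $U$ to a product $B_1\times\dots\times B_k$ of disjoint open balls around the $\mu_l$, so that $y_{li}\in V_l(\mathrm N)$ for all $\mathrm N\in U$.

Consider the affine function of $x$ that agrees with $\ell(x,\mathrm N)$ at $y_{l0},\dots,y_{lp}$. By Lemma A.2(a) and the connectedness of the balls, it depends on $\mathrm N\in U$ only through $\nu_l$. Denote it by $a_l(x,\nu_l)$. If $x=\sum_i\beta_iy_{li}$ with $\sum_i\beta_i=1$, then $a_l(x,\nu_l)=\sum_i\beta_i\ell(y_{li},\mathrm N)$. Lemma A.2(b) therefore shows that, for every $x$,
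$$
\ell(x,\mathrm N)-a_l(x,\nu_l)\ \text{ is locally constant on }\ \{\mathrm N\in U:x\in V_l(\mathrm N)\}. \tag{3}
$$

**Step 2: moving a center on a sphere.** Fix $l$ and choose $m$ as in (F3). Put $z=(\mu_l+\mu_m)/2$, $s_0=\|z-\mu_l\|$ and
$$
\omega(x,s)=x+s\,\frac{\mu_m-x}{\|\mu_m-x\|}.
$$
Since $\omega(z,s_0)=\mu_m$, we can choose $\varepsilon\in(0,s_0/3)$ such that $B(\mu_l,\varepsilon)\subset B_l$ and
$$
\omega(x,s)\in B_m,\qquad s<\|x-\mu_j\|\quad(j\ne l,m),
$$
whenever $\|x-z\|<\varepsilon$ and $|s-s_0|<3\varepsilon$. We claim that, for $x\in B(z,\varepsilon)$ and $\nu,\nu'\in B(\mu_l,\varepsilon)$,
$$
\|x-\nu\|=\|x-\nu'\|\quad\Longrightarrow\quad a_l(x,\nu)=a_l(x,\nu'). \tag{4}
$$

Let $s$ be the common distance, so that $|s-s_0|<2\varepsilon$. The set $\Gamma=\{u\in B(\mu_l,\varepsilon):\|x-u\|=s\}$ is a spherical cap, and hence is connected. For $u\in\Gamma$ and $|t|<\varepsilon$, let $\mathrm N(u,t)\in U$ have $l$th row $u$, $m$th row $\omega(x,s+t)$, and remaining rows $\mu_j$.

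If $t<0$, then $x\in V_m(\mathrm N(u,t))$ for all $u\in\Gamma$. By (3) for the index $m$, the value $\ell(x,\mathrm N(u,t))$ does not depend on $u$. If $t>0$, then $x\in V_l(\mathrm N(u,t))$, so $\ell(x,\mathrm N(u,t))-a_l(x,u)$ does not depend on $u$. By continuity, both statements hold at $t=0$. Subtracting them proves (4).

**Step 3: the loss is quadratic in each cell.** Call distinct points $\nu,\nu'\in B(\mu_l,\varepsilon)$ an *admissible pair* if their bisecting hyperplane meets $B(z,\varepsilon)$. This is an open condition. For such a pair, (4) shows that the affine function $a_l(\cdot,\nu)-a_l(\cdot,\nu')$ vanishes on a relatively open part of the bisector. Hence
$$
a_l(\cdot,\nu)-a_l(\cdot,\nu')=\kappa(\nu,\nu')\,(\varphi_\nu-\varphi_{\nu'}) \tag{5}
$$
for some real number $\kappa(\nu,\nu')$.

Since $p\ge2$, we can fix $\nu',\nu''\in B(\mu_l,\varepsilon)$ such that $\mu_l,\nu',\nu''$ are distinct points on the sphere with center $z$ and radius $s_0$. These points are not collinear, and all three bisectors contain $z$. Thus, for every $\nu$ near $\mu_l$, the points $\nu,\nu',\nu''$ are not collinear and form three admissible pairs. Adding (5) around this triangle and taking the gradient in $x$, we obtain
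$$
\kappa(\nu,\nu')(\nu-\nu')+\kappa(\nu',\nu'')(\nu'-\nu'')+\kappa(\nu'',\nu)(\nu''-\nu)=0 .
$$
The three coefficients must be equal. Therefore $\kappa(\nu,\nu')=\kappa_l$, where $\kappa_l=\kappa(\nu',\nu'')$ does not depend on $\nu$. By (5), the function $a_l(\cdot,\nu)-\kappa_l\varphi_\nu$ is the same for all $\nu$ near $\mu_l$.

We do this for every $l$ and shrink the balls again. Then (3) shows that, for every $x$,
$$
\ell(x,\mathrm N)-\kappa_l\|x-\nu_l\|^2\ \text{ is locally constant on }\ \{\mathrm N\in U:x\in V_l(\mathrm N)\}. \tag{6}
$$

**Step 4: the constants agree.** Call $l$ and $m$ *adjacent* if some point $z$ has exactly $\mu_l$ and $\mu_m$ as its nearest centers. For such a point, move these two centers to $z+s(\mu_l-z)$ and $z+t(\mu_m-z)$, with $(s,t)$ in a small square around $(1,1)$. Put $c=\|z-\mu_l\|^2>0$. By (6), the loss at $z$ equals $\kappa_lcs^2$ plus a constant on $\{s<t\}$, and $\kappa_mct^2$ plus a constant on $\{s>t\}$. Continuity along the diagonal gives $\kappa_l=\kappa_m$.

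The adjacency graph is connected. Indeed, the points equidistant from three centers lie in finitely many affine subspaces of codimension two, whose complement is connected. A division of the indices into two classes with no adjacency between them would split this complement into two disjoint, nonempty, relatively closed sets. Hence all $\kappa_l$ have a common value $\kappa$.

**Step 5: conclusion.** Fix $x$. The function $\mathrm N\mapsto\ell(x,\mathrm N)-\kappa\rho(x,\mathrm N)$ is continuous on the convex set $U$. By (6), it is locally constant outside the zero set of the nonzero polynomial
$$
\mathrm N\longmapsto\prod_{l<m}\big(\|x-\nu_l\|^2-\|x-\nu_m\|^2\big).
$$
A segment starting outside this zero set meets it only finitely often. The function is therefore constant on $U$, and we call its value $h(x)$. By Lemma A.1, $\mathrm M^*$ is the solution of some member of $\mathcal U\cap\mathcal P_0$. It is a strict local minimizer of the corresponding expected $k$-means loss, so Fisher consistency gives $\kappa\ge0$.

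Finally, let $\mathcal U=\mathcal P$. Every matrix with distinct rows is the solution of the uniform distribution on its rows, so (1) holds near it. The pair $(\kappa,h)$ is determined by (1) on any nonempty open set of matrices, because $\rho(x,\cdot)$ is not constant on such a set. Since $p\ge2$, the matrices with distinct rows form a connected dense set. Thus one pair works on this set, and by continuity it works everywhere. $\square$

## Appendix B. Proofs of Lemmas A.1 and A.2

From now on, we identify a nonzero finite measure with its normalization.

*Proof of Lemma A.1.* Let $X\sim P$. Divide each open cell of $\mathrm M^*$ into finitely many Borel pieces, and let $X'$ be the conditional mean of $X$ given its piece. The pieces can be chosen to make $v=E\|X-X'\|^2$ arbitrarily small. For any $\mathrm N$, assigning $X$ to a center nearest to $X'$ gives
$$
E\rho(X,\mathrm N)\le v+E\rho(X',\mathrm N).
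$$
Equality holds for $\mathrm N=\mathrm M^*$, because its cells are convex. Thus $\mathrm M^*$ minimizes $E\rho(X',\cdot)$. Mixing the law of $X'$ with a small positive multiple of $\sum_l\delta_{\mu_l}$, where the $\mu_l$ are the rows of $\mathrm M^*$, makes this minimizer unique. $\square$

*Proof of Lemma A.2.* We begin with a consequence of (F1) and (F2).

**(S)** Let $Q_n\to Q\in\mathcal P_0$, where $Q$ has solution $\mathrm N$. Suppose that $Q_n$ is supported on a fixed finite number of points $x_{ni}\to x_i$, and that each $x_i$ lies in an open cell of $\mathrm N$. Then $Q_n\in\mathcal P_0$ for large $n$, and its solution consists of the $Q_n$-means of the groups $\{x_{ni}:x_i\in V_l(\mathrm N)\}$.

Indeed, after relabelling, all solutions of $Q_n$ approach $\mathrm N$. They eventually induce these groups, and their centers are then the group means.

By Lemma A.1, we may assume that $P\in\mathcal U\cap\mathcal P_0$. For $\mathrm N$ near $\mathrm M^*$, obtain $P^{\mathrm N}$ by translating the $m$th cluster of $P$ by $\nu_m-\mu_m$, for each $m$. By (S), there is a neighborhood $U$ of $\mathrm M^*$ such that $P^{\mathrm N}$ lies in $\mathcal U\cap\mathcal P_0$ and has solution $\mathrm N$ for all $\mathrm N\in U$.

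Fix $\mathrm N\in U$ and a finite set $A\subset V_l(\mathrm N)$. For each $m$, choose a finite set $S_m\subset V_m(\mathrm N)$ containing the $m$th cluster of $P^{\mathrm N}$ and the points $\nu_m\pm\eta e_j$, $j=1,\dots,p$. Here the $e_j$ are the coordinate vectors and $\eta>0$ is small. We also require $A\subset S_l$.

By adjusting the weights at $\nu_m\pm\eta e_j$, we can find a measure $Q$ with positive weight at every point of $S=\bigcup_mS_m$ and with mean $\nu_m$ on each $S_m$. By (S), for small $t>0$ the measure $P^{\mathrm N}+tQ$ lies in $\mathcal U\cap\mathcal P_0$ and has solution $\mathrm N$. Fix such a $t$.

For positive weights $w=(w_x)_{x\in S}$, let $\mathrm M(w)$ be the matrix of the weighted means of $S_1,\dots,S_k$. Applying (S) once more, we find an open box $W$ around the weights of $P^{\mathrm N}+tQ$ such that $\sum_xw_x\delta_x$ lies in $\mathcal U\cap\mathcal P_0$ and has solution $\mathrm M(w)$ for all $w\in W$. Fisher consistency gives
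$$
\mathrm M(w)\text{ is a local minimizer of }\sum_{x\in S}w_x\ell(x,\cdot)\quad\text{for all }w\in W. \tag{7}
$$
Each $S_m$ affinely spans $\mathbb R^p$, so its weighted mean has a surjective derivative with respect to the weights. Consequently, $\mathrm M(W)$ is a product of open sets and contains $\mathrm N$. We will prove (a) and (b) on this neighborhood.

Define the continuous function $F(w)=\sum_{x\in S}w_x\ell(x,\mathrm M(w))$. We first show that
$$
\frac{\partial F}{\partial w_x}(w)=\ell(x,\mathrm M(w)). \tag{8}
$$
Vary only the coordinate $w_x=u$. Write $f(u)$ for $F(w)$ and $b(u)$ for the continuous function $\ell(x,\mathrm M(w))$. By (7), for each $u$ and all $u'$ sufficiently close to $u$,
$$
f(u')\ge f(u)+(u'-u)\,b(u').
$$
Thus $G=f-\int b$ satisfies $G(u')\ge G(u)-o(|u'-u|)$ at every $u$. A continuous function with a nonnegative lower right Dini derivative everywhere is nondecreasing. Applying this to $G(u)$ and to $G(-u)$ shows that $G$ is constant. This proves (8), and $F$ is continuously differentiable.

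For (a), write $F=\sum_mF_m$, where $F_m(w)=\sum_{x\in S_m}w_x\ell(x,\mathrm M(w))$. Let $w'$ be obtained from $w$ by multiplying the weights on $S_m$ by a fixed $\lambda\ne1$ close to one. Then $\mathrm M(w')=\mathrm M(w)$, so locally in $w$,
$$
F(w')-F(w)=(\lambda-1)F_m(w).
$$
By (8), the derivative of the left side with respect to any weight outside $S_m$ is zero. Thus $F_m$ is continuously differentiable and depends only on the weights on $S_m$. For $x\in S_l$, it follows that $\ell(x,\mathrm M(w))=\partial F_l/\partial w_x$ depends only on the weights on $S_l$. Two matrices in $\mathrm M(W)$ with the same $l$th row can be represented with the same weights on $S_l$. This proves (a).

For (b), extend $c$ by zero to $S$. For a fixed small $\lambda\ne0$, we have $\mathrm M(w+\lambda c)=\mathrm M(w)$. Hence, locally in $w$,
$$
F(w+\lambda c)-F(w)=\lambda\sum_{x\in A}c_x\ell(x,\mathrm M(w)).
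$$
By (8), the left side has zero gradient. The sum on the right is therefore locally constant, and so is constant on $W$. $\square$

## Appendix C. Proofs of Theorem 2.3 and Corollary 2.4

The following lemma says that the $k$-means loss cannot be assembled from incomplete rows.

**Lemma C.1.** *Suppose that*
$$
c\,\rho(x,\mathrm M)=h(x)+\sum_{r\ne\mathbf 1}g_r(r\circ x,\mathrm M)
$$
*for all $x$ and all $\mathrm M$ in a nonempty open set $O$. Then $c=0$.*

*Proof.* Choose $\mathrm M\in O$ whose rows differ pairwise in every coordinate. Let $\mu_m$ be a nearest other center to $\mu_1$, and let $z$ be their midpoint. By (F3), near $z$ we have
$$
\rho(x,\mathrm M)=\varphi_{\mu_1}(x)-\max\{f(x),0\},\qquad f=\varphi_{\mu_1}-\varphi_{\mu_m}.
$$
The function $f$ is affine, vanishes at $z$, and has nonzero partial derivatives. Choose also $\mathrm M'\in O$ such that $z$ lies in an open cell of $\mathrm M'$.

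Take a small vector $b$ with $b_j\partial_jf<0$ for all $j$. Then take $x^0$ near $z$ with $0<f(x^0)<\min_j|b_j\partial_jf|$. Among the points $x^0+s\circ b$, $s\in\{0,1\}^p$, the function $f$ is positive only at $x^0$. Define
$$
\Delta u=\sum_{s\in\{0,1\}^p}(-1)^{s_1+\dots+s_p}\,u(x^0+s\circ b).
$$
This functional vanishes on every function that omits a variable. Since $p\ge2$, it also vanishes on every $\varphi_\nu$. Therefore $\Delta\rho(\cdot,\mathrm M)=-f(x^0)\ne0$ and $\Delta\rho(\cdot,\mathrm M')=0$. The assumed identity gives $c\,\Delta\rho(\cdot,\mathrm M)=\Delta h=c\,\Delta\rho(\cdot,\mathrm M')$, so $c=0$. $\square$

*Proof of Theorem 2.3.* Equation (2) is Theorem 2.2 applied to $\ell^\pi$. If $\pi_{\mathbf 1}=0$, Lemma C.1 gives $\kappa=0$, which proves (a). If $\ell_{\mathbf 1}=\rho$, the same lemma gives $\kappa=\pi_{\mathbf 1}$, which proves (b).

For (c), select a basis from the family of mechanisms. On a common neighborhood of $\mathrm M^*$, each of the corresponding losses $\ell^\pi$ has the form (1). Taking linear combinations, we obtain $\ell_r=c_r\rho+h_r$ for every $r$, with real constants $c_r$. Lemma C.1 gives $c_r=0$ for $r\ne\mathbf 1$. Some member of the basis has $\pi_{\mathbf 1}>0$, and for it $\pi_{\mathbf 1}c_{\mathbf 1}=\kappa\ge0$.

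When $\mathcal U=\mathcal P$, these arguments apply on the whole matrix space. $\square$

*Proof of Corollary 2.4.* Suppose that a nonempty open set $\mathcal U$ does not meet $\mathcal B$. Then $\ell^\pi$ is Fisher consistent on $\mathcal U$, so it has the form (1) on some nonempty open set $O$. Together with Proposition 2.1, this proves the first assertion.

If $\ell_{\mathbf 1}=\rho$ and such a set $O$ exists, Lemma C.1 shows that
$$
T(x,\mathrm M)=\sum_{r\ne\mathbf 1}\pi_r\ell_r(x,\mathrm M)
$$
does not depend on $\mathrm M\in O$. We show that this is impossible in both cases.

In case (i), take $\mathrm M\in O$ and $x=\mu_1$, so that $T(x,\mathrm M)=0$. There is $\mathrm M'\in O$ all of whose rows differ from $x$ in every coordinate, and then $T(x,\mathrm M')>0$.

In case (ii), fix $x$ and choose $\mathrm M\in O$ such that the finitely many points $f_r(r\circ x)$ lie in open cells. Translate all centers by a small vector $u$. Then $T$ is a quadratic function of $u$ with leading term $(1-\pi_{\mathbf 1})\|u\|^2$, which is not constant. $\square$

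## Appendix D. Proof of Theorem 2.5

The idea is to add mass at the centers $\nu_l$. This leaves $\mathrm N$ optimal for $\ell$, but moves each $k$-means center toward $\nu_l$ at a rate that we can choose.

Write $Q\ell(\mathrm N)=\int\ell(x,\mathrm N)\,dQ(x)$, without normalizing $Q$. Fix $P$, $\mathrm M$ and $\mathrm N$ as in the theorem. For all sufficiently small $t_1,\dots,t_k>0$, the measure
$$
Q=P+\sum_{l=1}^kt_l\delta_{\nu_l}
$$
lies in $\mathcal U$. Let $B$ be an open ball containing its support, and let $z_1,z_2,\dots$ be dense in $B$.

We construct $Q_n$ in two stages. First add small positive masses at $z_1,\dots,z_n$ to $Q$, and choose a solution $\mathrm M_n$ of the resulting measure. Its rows lie in $B$ by (F1). Then add small positive masses at these rows, which makes $\mathrm M_n$ the unique solution. Choose all added masses so that $Q_n-Q$ has total mass at most $1/n$ and $(Q_n-Q)\ell(\mathrm N)\le1/n$. Then $Q_n\to Q$, and $Q_n\in\mathcal U\cap\mathcal P_0$ for large $n$.

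Let $\mathrm N_n$ be the minimizer that the hypothesis provides for $Q_n$. The optimality of $\mathrm N$ for $P$ and of $\mathrm N_n$ for $Q_n$ gives
$$
P\ell(\mathrm N)+a\sum_{l=1}^kt_l\,\rho(\nu_l,\mathrm N_n)
\le Q_n\ell(\mathrm N_n)
\le Q_n\ell(\mathrm N)
\le P\ell(\mathrm N)+\frac1n .
$$
The $\nu_l$ are distinct, so $\mathrm N_n\to\mathrm N$ after relabelling $\mathrm N_n$ and $\mathrm M_n$ together. By (F2), a subsequence of $\mathrm M_n$ converges to a solution $\mathrm M'$ of $Q$.

We claim that
$$
V_l(\mathrm M')\cap B=V_l(\mathrm N)\cap B\qquad(l=1,\dots,k). \tag{9}
$$
If $z_i\in V_l(\mathrm M')$, then eventually along the subsequence $z_i$ is a support point of $Q_n$ in $V_l(\mathrm M_n)$. The $l$th row of $\mathrm N_n$ is then a nearest center of $z_i$, and in the limit $z_i\in\overline{V_l(\mathrm N)}$. By density, the open set $V_l(\mathrm M')\cap B$ lies in $\overline{V_l(\mathrm N)}$, and hence in its interior $V_l(\mathrm N)$.

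It follows that the open set $V_l(\mathrm N)\cap B$ misses every $V_j(\mathrm M')$ with $j\ne l$. Since the union of the open cells of $\mathrm M'$ is dense, this set lies in the interior of $\overline{V_l(\mathrm M')}$, which is $V_l(\mathrm M')$. This proves (9).

By (F1) and (9), every support point of $Q$ lies in an open cell of $\mathrm N$. The hypothesis then places the $l$th cluster of $P$ in $V_l(\mathrm N)$, together with $\nu_l$. Writing $w_l=P(V_l(\mathrm M))>0$, we obtain from (F1) that
$$
\mu_l'-\nu_l=\frac{w_l}{w_l+t_l}\,(\mu_l-\nu_l).
$$

Fix $l$, and let $\nu_m$ be a nearest other center to $\nu_l$. Applying (F3) and (9) near their midpoint shows that the pairs $(\nu_l,\nu_m)$ and $(\mu_l',\mu_m')$ have the same bisector. The reflection in this hyperplane maps $\nu_l$ to $\nu_m$ and $\mu_l'$ to $\mu_m'$. Therefore
$$
\frac{w_l}{w_l+t_l}\,\|\mu_l-\nu_l\|=\frac{w_m}{w_m+t_m}\,\|\mu_m-\nu_m\|
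$$
for all small $t_l,t_m>0$. Varying $t_l$ with $t_m$ fixed gives $\mu_l=\nu_l$. Since $l$ was arbitrary, $\mathrm N=\mathrm M$. $\square$
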